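# Rigidity and Lower Bounds for Parameterized Wasserstein Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameterized Wasserstein gradient flow (PWGF) replaces the pullback Wasserstein metric by the cheaper Gram matrix of a push-forward map. Its error bounds involve a projection error $\delta_0$, defined as a supremum over all parameters. We show that this relaxation has a cost for the Fokker–Planck equation in every dimension $d\ge2$. If a smooth finite-dimensional family of diffeomorphisms is closed under coordinate scalings of its output, then $\delta_0=\infty$ unless each of its densities is a Gaussian block times one-dimensional factors. With a full linear output layer, only Gaussians remain.

We then bound the actual Wasserstein error from below, for all $n$-parameter schemes that start exactly and depend continuously on the potential. Take initial data $\mu*\mathcal N(0,I)$, with $\mu$ compactly supported, and time-dependent diagonal quadratic potentials. The unrelaxed method is exact with at most $2d$ parameters. The minimax error of PWGF vanishes for some $n$ if and only if $\mu$ is a product measure. For an explicit mixture of two Gaussians in fixed dimension, accuracy $\epsilon$ requires at least $(\log(1/\epsilon))^{d/2-o(1)}$ parameters.

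## 1. Introduction

By the work of Jordan, Kinderlehrer and Otto [12], the Fokker–Planck equation
$$
\partial_t\rho=\nabla\cdot(\rho\nabla V)+\Delta\rho\quad\text{on }\mathbb R^d \tag{1.1}
$$
is the gradient flow of $\mathcal F(\rho)=\int V\rho+\int\rho\log\rho$ for the Wasserstein distance $W_2$. One way to solve it without a grid is to write $\rho_\theta=T_{\theta\sharp}\lambda$, with $T_\theta$ a neural network, and to follow a gradient flow in $\theta$.

This requires a metric on the parameters. Liu, Li, Zha and Zhou [17] use the exact pullback $G$ of the Wasserstein metric, which is defined through elliptic equations. Jin, Liu, Wu, Ye and Zhou [11] use the Gram matrix $\widehat G$ of $\partial_\theta T_\theta$ in $L^2(\lambda)$. Their method, PWGF, is much faster, and its error bounds have the same form as those for $G$. For instance, under a Polyak–Łojasiewicz inequality with constant $\zeta$, the excess energy is asymptotically at most $\delta_0/\zeta$. They ask how the projection error $\delta_0$ depends on the network.

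The two metrics agree when $d=1$. Our goal is to show that for $d\ge2$ they can require very different networks.

(i) For a smooth invertible architecture with a diagonal output scaling, $\delta_0<\infty$ forces every $\rho_\theta$ to be a Gaussian block times one-dimensional factors. With a full linear output layer, it forces every $\rho_\theta$ to be Gaussian (Theorem 3.3). The exact metric has no such restriction (Proposition 3.4).

(ii) For Gaussian-smoothed compactly supported data and time-dependent diagonal quadratic potentials, an exactly initialized PWGF with accurate densities must also reproduce the true particle flow map (Theorem 4.2).

(iii) In that setting, the minimax error of well-posed $n$-parameter schemes is positive for every $n$, unless the initial coordinates are independent (Theorem 4.4). The exact metric has zero error with at most $2d$ parameters.

(iv) For mixtures of two Gaussians, this lower bound is made explicit in $n$ and $d$ (Theorem 5.1).

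We assume $d\ge2$ throughout.

## 2. Related work

The metric $\widehat G$ appears in [20] and is motivated in [11] by Otto's submersion from maps to densities [18]. Upper bounds for the resulting schemes are proved in [11] and, for $d=1$, in [21]. More recently, [2] controls a fixed-point method by the same projection error, and [9] gives a posteriori bounds for adaptively updated approximation spaces. It is noted in [5] that the flows of $G$ and $\widehat G$ differ in general. We know of no earlier separation between them that holds for all architectures of a given size.

Lower bounds for normalizing flows, such as [14, 15], concern densities that a given type of network cannot represent. In our examples the densities lie in a known family of dimension $2d$. The obstruction is that the particle flow map depends on the path taken through that family.

Path dependence itself is known. It underlies the non-optimality of the Fokker–Planck flow map [16, 19], and Abdelgalil and Georgiou [1] study it as holonomy. On compact manifolds, gradient fields generate all vector fields under Lie brackets [1, 13]. Those results allow arbitrary potentials. We have only the $d$ coordinate heat flows, and we identify the densities for which they can generate a finite-dimensional family of maps.

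Several classical ideas enter the proofs. Lie brackets are used to exclude finite-dimensional models in nonlinear filtering [10]. Recognizing Gaussians by Hadamard factorization goes back to Cramér [7], and the Hermite profile of a multiple zero of a parabolic solution appears in [3]. The Borsuk–Ulam argument follows the theory of nonlinear widths [8], and Section 5 uses principal-lattice interpolation [6]. Theorem 4.2 is a relative entropy computation. It runs opposite to estimates such as [4], which bound the density error by the velocity error.

## 3. Rigidity of the projection error

### 3.1. Background on the two pullback metrics

An *architecture* with $n$ parameters consists of an open set $\Theta\subset\mathbb R^n$, a reference probability measure $\lambda$, and a $C^1$ map $\theta\mapsto T_\theta\in L^2(\lambda;\mathbb R^d)$. Write $F(\theta)=\mathcal F(\rho_\theta)$ and $\mathcal V_\theta=\operatorname{span}_l\{\partial_{\theta_l}T_\theta\}$. PWGF is the equation
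$$
\dot\theta=-\widehat G(\theta)^\dagger\nabla F(\theta),\qquad \widehat G(\theta)=\int\partial_\theta T_\theta^\top\,\partial_\theta T_\theta\,d\lambda. \tag{3.1}
$$

The architecture is *smooth* if $\lambda$ has a smooth positive density, $T\in C^\infty(\Theta\times\mathbb R^d)$, and every $T_\theta$ is a diffeomorphism of $\mathbb R^d$. The projection error of [11] is then
$$
\delta_0=\sup_{\theta\in\Theta}\delta(\theta),\qquad
\delta(\theta)=\inf_{v\in\mathcal V_\theta}\int\big|(\nabla V+\nabla\log\rho_\theta)\circ T_\theta-v\big|^2d\lambda .
$$

The exact metric $G$ and its projection error $\delta_0^G$ are defined in the same way, after each field $\partial_{\theta_l}T_\theta\circ T_\theta^{-1}$ is projected onto the gradient fields in $L^2(\rho_\theta)$. The flow $\dot\theta=-G^{-1}\nabla F$ moves $\rho_\theta$ by the Wasserstein-orthogonal projection of the right side of (1.1) onto $\operatorname{span}_l\{\partial_{\theta_l}\rho_\theta\}$ [17, Theorem 3.7].

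**Definition 3.1.** An architecture is *closed under a matrix* $A$ if some diffeomorphism $\theta\mapsto A\cdot\theta$ of $\Theta$ satisfies $T_{A\cdot\theta}=AT_\theta$. It is *scale-closed* if it is closed under all positive diagonal matrices. A density is *split* if
$$
\rho(x)=\gamma_J(x_J)\prod_{i\notin J}f_i(x_i)
$$
for some possibly empty $J\subset\{1,\dots,d\}$ and some Gaussian density $\gamma_J$ of arbitrary mean and covariance.

Closure under $A$ implies $\mathcal V_{A\cdot\theta}=A\mathcal V_\theta$. Any network followed by a trainable positive diagonal scaling is scale-closed.

### 3.2. Complex zeros of the heat flow

Call a density *regular* if it is the convolution of a probability measure with $\mathcal N(0,\epsilon I)$ for some $\epsilon>0$. A regular density is positive and has bounded derivatives of every order. It extends to an entire function with $|\rho(z)|\le Ce^{C|z|^2}$.

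We write $u=\log\rho$. Subscripts on $u$ denote spatial derivatives.

**Lemma 3.2.**

(a) *Fix $i$. Let $\rho(t)$, $|t|<\tau$, be regular densities with $\rho(t)=e^{(t-t')\partial_i^2}\rho(t')$ for $t'<t$, and put $D=\partial_t-u_i\partial_i$. Suppose that for every $t$ and every $j\ne i$, the functions $D^ku_j(t,\cdot)$, $k\ge0$, are linearly dependent. Then at $t=0$,*
$$
u_{ij}\equiv0\ \text{ for all } j\ne i,\qquad\text{or}\qquad u_{iii}\equiv0. \tag{3.2}
$$

(b) *A regular density that satisfies (3.2) for every $i$ is split.*

*Proof.* Write $x=(x_i,x')$ and keep $x'$ real. By the heat kernel formula, $\rho$ and $\partial_j\rho$ are holomorphic in $(t,x_i)$ near $(-\tau,\tau)\times\mathbb C$.

*Step 1: simple zeros do not depend on $x'$.* Let $z_0$ be a simple zero of $\rho(t_0,\cdot,x')$. Near $(t_0,z_0)$, the function $\rho$ is $w=x_i-z(t)$ times a nonvanishing factor, with $z(t)$ holomorphic. Hence $u_i=1/w+O(1)$. For holomorphic $c$ and $p\ge1$, this gives
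$$
D(c\,w^{-p})=(pc+O(w))\,w^{-p-2}.
$$

Suppose that $\partial_j\rho\ne0$ at this zero, for some $j\ne i$. Then $u_j$ has a simple pole, so $D^ku_j(t_0,\cdot,x')$ has a pole of order exactly $2k+1$. These functions are meromorphic on $\mathbb C$ and have distinct pole orders. They are therefore linearly independent on the real line, contrary to the hypothesis.

Thus $\partial_j\rho=0$ at every simple zero, for all $j\ne i$. By the implicit function theorem, the zero $z_0$ persists for nearby $x'$ and has zero derivative in $x'$. So $\rho(t_0,z_0,\cdot)$ vanishes on an open set, and by analyticity on all of $\mathbb R^{d-1}$.

*Step 2: $u_{iii}$ does not depend on $x'$.* If $z_0$ has multiplicity $m\ge2$, Taylor expansion and the heat equation give
$$
\epsilon^{-m}\rho(t_0\pm\epsilon^2,z_0+\epsilon w,x')\longrightarrow c\,e^{\pm\partial_w^2}w^m,\qquad c\ne0,
$$
locally uniformly in $w$. The limit is a rescaled Hermite polynomial and has $m$ distinct zeros. By Hurwitz's theorem, all zeros near $z_0$ are simple for $t\ne t_0$ close to $t_0$. For fixed $x'$, multiple zeros are thus isolated in $(-\tau,\tau)\times\mathbb C$ and occur at only countably many times.

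Fix $x'$ and $\tilde x'$. Outside a countable set of times, $\rho(t,\cdot,x')$ and $\rho(t,\cdot,\tilde x')$ have only simple zeros, and by Step 1 they have the same zeros. Both are entire of order at most two. By Hadamard's theorem, their ratio is the exponential of a polynomial of degree at most two. Therefore
$$
u_{iii}(t,x_i,x')=u_{iii}(t,x_i,\tilde x'),
$$
and by continuity this holds for all $t$.

*Step 3: the alternative.* We now know that $u_{iiij}\equiv0$ for $j\ne i$. Applying $\partial_i^3\partial_j$ to $\partial_tu=u_{ii}+u_i^2$ gives $\partial_i^3(u_iu_{ij})=0$.

Suppose that $u_{ij}(0,\cdot,x')\not\equiv0$ for some $x'$. On this line, $u_{ij}$ is a nonzero affine function and $u_iu_{ij}$ is a polynomial of degree at most two. Since $u_i$ has no real pole, it is also a polynomial of degree at most two. Thus $u$ is at most cubic on the line. It is bounded above, so $u_{iii}=0$ there. By Step 2, $u_{iii}(0,\cdot)\equiv0$. This proves (a).

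For (b), let $J$ be the set of $i$ for which the first alternative in (3.2) fails. Then $u=P(x_J)+\sum_{i\notin J}\log f_i(x_i)$, with $\partial_i^3P=0$ for all $i\in J$. Hence $P$ is a polynomial. The bound $|e^{P(z)}|\le Ce^{C|z|^2}$ forces $\deg P\le2$. ∎

### 3.3. Architectures with finite projection error

**Theorem 3.3.** *Let $d\ge2$ and $V\in C^1(\mathbb R^d)$. If a smooth scale-closed architecture has $\delta_0<\infty$, then every $\rho_\theta$ is split. If the architecture is also closed under rotations, then every $\rho_\theta$ is Gaussian.*

*Proof.* *Step 1: each component of the score is tangent.* Fix $\theta$ and put $u=\log\rho_\theta$. At the parameter $(\epsilon I)\cdot\theta$ the tangent space is still $\mathcal V_\theta$, and the field to be projected is
$$
\nabla V(\epsilon T_\theta)+\epsilon^{-1}\nabla u\circ T_\theta .
$$
On any ball, the $L^2(\lambda)$ distance from $\nabla u\circ T_\theta$ to $\mathcal V_\theta$ is therefore at most $\epsilon(\sqrt{\delta_0}+O(1))$ as $\epsilon\to0$. So this distance is zero. Restriction to a large ball is injective on the finite-dimensional space $\mathcal V_\theta$, and hence $\nabla u\circ T_\theta\in\mathcal V_\theta$.

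Apply this conclusion at $h\cdot\theta$, with $h$ positive diagonal. It gives $h^{-2}\nabla u\circ T_\theta\in\mathcal V_\theta$. Taking linear combinations,
$$
(u_i\circ T_\theta)\,e_i\in\mathcal V_\theta,\qquad i=1,\dots,d. \tag{3.3}
$$

*Step 2: heat flows on the parameter space.* The function $\dim\mathcal V_\theta$ is lower semicontinuous and bounded. It is therefore locally constant on a dense open set $\Theta'$. Near a point of $\Theta'$, choose a basis among the $\partial_{\theta_l}T_\theta$, together with equally many scalar point evaluations whose matrix on that basis is invertible. By (3.3) and Cramer's rule, there are smooth local vector fields $X_i$ on $\Theta$ with
$$
X_iT_\theta=-(u_i\circ T_\theta)\,e_i .
$$

Along an integral curve of $X_i$, the continuity equation reads $\partial_t\rho=\partial_i^2\rho$. Testing against $e^{\mathrm ik\cdot x}$ with a cutoff, and then removing the cutoff, shows that $\rho(t)=e^{(t-t')\partial_i^2}\rho(t')$. Likewise, $\sum_iX_i$ generates the full heat flow. Following it backward for a short time shows that $\rho_\theta$ is regular for every $\theta\in\Theta'$.

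*Step 3: brackets.* Let $j\ne i$ and let $T^j_\theta$ be the $j$th component of $T_\theta$. Since $X_iT_\theta^j=0$,
$$
(\operatorname{ad}_{X_i}^kX_j)\,T_\theta^j=X_i^kX_jT_\theta^j=-(D^ku_j)\circ T_\theta .
$$
A bracket of vector fields is a vector field. So for every $k$, the left side lies in the span of the $n$ functions $\partial_{\theta_l}T^j_\theta$. The functions $D^ku_j$ are thus linearly dependent, and Lemma 3.2 shows that $\rho_\theta$ is split for $\theta\in\Theta'$.

Being split with a given $J$ means that $u_{ij}=0$ for $i\notin J$, $j\ne i$, and that $\nabla^2u_i=0$ for $i\in J$. These are closed conditions on $\theta$, and there are finitely many $J$. The conclusion extends to all of $\Theta$.

*Step 4: rotations.* A split density satisfies $u_{ijl}=0$ whenever $i\ne j$. Under rotation closure this holds in every orthonormal frame, so $\nabla^2u_l$ is a multiple of the identity at each point. For $i\ne l$ we have $u_{iil}=u_{ili}=0$, so that multiple is zero. Hence $u$ is quadratic. ∎

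Consequently, the asymptotic bound of [11] for (1.1) is vacuous for every smooth flow with an unrestricted invertible linear output layer that represents even one non-Gaussian density.

### 3.4. Comparison with the exact metric

From now on, $\mu$ is a compactly supported probability measure and
$$
\rho_0=\mu*\mathcal N(0,I),\qquad p_s=\mu*\mathcal N(0,I+2\operatorname{diag}s),\quad s\in(-\tfrac12,\infty)^d .
$$
Since $\partial_{s_i}p_s=\partial_i^2p_s$, for any path $s(t)$ starting at $0$ the flow of
$$
\dot x_i=-\dot s_i\,\partial_i\log p_s(x) \tag{3.4}
$$
pushes $\rho_0$ to $p_{s(t)}$. This vector field is smooth and globally Lipschitz in $x$.

For $V_t(x)=\frac12\sum_ia_i(t)x_i^2$, the solution of (1.1) is
$$
\rho_t=h_\sharp p_s,\qquad \dot h_i=-a_ih_i,\qquad \dot s_i=h_i^{-2}, \tag{3.5}
$$
where $h$ is diagonal, $h(0)=I$ and $s(0)=0$. The particle flow $\Phi_t$ of the field $-\nabla V_t-\nabla\log\rho_t$ is $h(t)$ composed with the flow of (3.4).

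**Proposition 3.4.** *The density $\rho_0$ belongs to a smooth scale-closed architecture with at most $2d$ parameters that has $\delta_0^G=0$ for every diagonal quadratic potential. Its $G$-flow solves (1.1) exactly, also for time-dependent coefficients $a_i$. If $\mu$ is a product measure, the same statements hold for $\delta_0$ and PWGF.*

*Proof.* Let $\Psi_s$ be the flow map of (3.4) along the segment from $0$ to $s$. Take $\lambda=\rho_0$ and $T_{(h,s)}=h\Psi_s$. Let $\xi\sim\mu$. If $\xi_i=0$ almost surely, the parameter $s_i$ is redundant and we freeze it at $0$.

The equations in (3.5), started from any $(h,s)$, show that the family $h_\sharp p_s$ is invariant under (1.1). This proves the statements about $G$, provided $G$ is invertible.

To check invertibility, let $\varphi$ be the characteristic function of $\xi_i$. The $i$th marginal has characteristic function $\varphi(h_ik)e^{-c_ik^2/2}$, where $c_i=h_i^2(1+2s_i)$. If a nonzero variation of $(h_i,c_i)$ leaves this unchanged to first order, then $\varphi(k)=e^{bk^2}$ for some $b$. Compact support forces $\xi_i=0$, which is the case already removed.

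If $\mu$ is a product, then $\Psi_s$ acts coordinatewise. Each field $\partial_{\theta_l}T_\theta\circ T_\theta^{-1}$ has the form $f(x_i)e_i$ and is already a gradient. Hence $\widehat G=G$ and $\delta_0=\delta_0^G$. ∎

Combining the product construction with affine maps on a Gaussian block again gives $\delta_0=0$ for diagonal quadratic potentials. So both kinds of factor in Theorem 3.3 do occur.

On the other hand, $\rho_0$ is split only if $\mu$ is a product. Indeed, Fourier transformation transfers the factorization to $\mu$, and a compactly supported Gaussian factor is a point mass. For every other $\mu$, the architecture above has $\delta_0^G=0$ for these potentials, whereas *every* smooth scale-closed architecture containing $\rho_0$ has $\delta_0=\infty$.

## 4. Lower bounds in Wasserstein metric

One can try to keep $\delta_0$ finite by restricting $\Theta$. We now show that the obstruction persists in the actual error, with no closure or invertibility assumption.

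For a single potential, the maps $\Phi_t$ themselves form an exact one-parameter model. A lower bound for all architectures must therefore concern a class of problems. We use $V_t(x)=\frac12\sum_ia_i(t)x_i^2$ with schedules in
$$
\mathcal A=\big\{a\in C^1([0,1];\mathbb R^d):\ \tfrac12\le a_i\le\tfrac32,\ |\dot a_i|\le1\big\}.
$$
In (3.1), the energy at time $t$ is $\mathcal F_t(\rho)=\int V_t\rho+\int\rho\log\rho$.

**Definition 4.1.** A *well-posed scheme* consists of:

- an architecture for which $\theta\mapsto\int\rho_\theta\log\rho_\theta$ is finite and $C^1$;
- a parameter $\theta_0$ with $\rho_{\theta_0}=\rho_0$;
- for each $a\in\mathcal A$, an absolutely continuous solution $\theta^a$ of (3.1) on $[0,1]$ starting at $\theta_0$, such that $a\mapsto\theta^a(1)$ is continuous in the $C^1$ topology.

The minimax error is
$$
\mathcal E_n(\rho_0)=\inf\ \sup_{a\in\mathcal A}\ \sup_{0\le t\le1}W_2(\rho_{\theta^a(t)},\rho_t),
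$$
where the infimum runs over well-posed schemes with at most $n$ parameters.

The architecture may be tailored to $\rho_0$. Continuity in $a$ is automatic if $\widehat G$ is invertible, the coefficients of (3.1) are locally Lipschitz, and solutions exist up to time $1$. In this section, $c$ and $C$ depend only on the radius of a centered ball containing $\operatorname{supp}\mu$.

### 4.1. From density error to map error

**Theorem 4.2.** *Let $\theta(t)$ be a solution as in Definition 4.1, and suppose that $W:=\sup_tW_2(\rho_{\theta(t)},\rho_t)\le1$. Then*
$$
\|T_{\theta(1)}-\Phi_1\circ T_{\theta_0}\|_{L^2(\lambda)}^2\le C\sqrt d\,W .
$$

*Proof.* Put $Y_t=T_{\theta(t)}$ and $\nu_t=\rho_{\theta(t)}$. Norms and expectations refer to $\lambda$. Since $\widehat G^\dagger\widehat G\widehat G^\dagger=\widehat G^\dagger$, equation (3.1) gives
$$
\frac d{dt}\mathcal F_t(\nu_t)=\mathbb E\,\partial_tV_t(Y_t)-\|\dot Y_t\|^2. \tag{4.1}
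$$

Define
$$
\phi_t=V_t+\log\rho_t,\qquad \psi_t=\partial_tV_t-2\partial_t\phi_t+|\nabla\phi_t|^2 .
$$
Then $\mathrm{KL}(\nu_t\|\rho_t)=\mathcal F_t(\nu_t)-\mathbb E\phi_t(Y_t)$. Expanding the square below and using (4.1), we find
$$
\frac d{dt}\mathrm{KL}(\nu_t\|\rho_t)+\|\dot Y_t+\nabla\phi_t(Y_t)\|^2=\frac d{dt}\int\phi_t\,d\nu_t+\int\psi_t\,d\nu_t .
$$
The exact particle flow also satisfies (4.1), so it satisfies this identity with left side zero. Subtracting the two identities and integrating,
$$
\mathrm{KL}(\nu_1\|\rho_1)+\int_0^1\|\dot Y_t+\nabla\phi_t(Y_t)\|^2dt
=\int\phi_1\,d(\nu_1-\rho_1)+\int_0^1\!\!\int\psi_t\,d(\nu_t-\rho_t)\,dt. \tag{4.2}
$$

It remains to bound the right side. With $c_i=h_i^2(1+2s_i)$, we have
$$
\partial_i\log\rho_t(x)=\frac{h_i\langle\xi_i\rangle-x_i}{c_i},
$$
where $\langle\cdot\rangle$ is the mean under the probability measure proportional to
$$
\exp\Big(\sum_i\frac{h_ix_i\xi_i-h_i^2\xi_i^2/2}{c_i}\Big)\,d\mu(\xi).
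$$
The numbers $h_i$ and $c_i$, their reciprocals and their time derivatives are bounded by absolute constants. Derivatives of $\langle\xi\rangle$ are covariances of the bounded vector $\xi$ with derivatives of the exponent. Hence
$$
\|\nabla^2\phi_t\|_{\rm op}\le C,\qquad |\nabla\phi_t|+|\nabla\partial_t\phi_t|+|\nabla\psi_t|\le C(1+|x|).
$$
These bounds also justify the differentiations above.

The second moment of $\rho_t$ is at most $Cd$. Using optimal couplings, the right side of (4.2) is therefore at most $C\sqrt d\,W$. Since $\mathrm{KL}\ge0$ and $\nabla\phi_t$ is $C$-Lipschitz, Grönwall's inequality for $Y_t-\Phi_t\circ Y_0$ finishes the proof. ∎

Identity (4.1) is where the two metrics differ: the $G$-flow dissipates only the gradient part of $\dot Y_t$. The proof needs only "$\le$" in (4.1). All our lower bounds on the error therefore also hold when $\widehat G^\dagger$ is replaced by $(\widehat G+\epsilon I)^{-1}$.

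### 4.2. A lower bound for all architectures

We first rewrite the flow map. For $g\in C_c^\infty((0,1);\mathbb R^d)$, put $q(t)=e^{-t}\mathbf 1+g(t)$. Let $K(\beta,y)=e^{\beta\cdot y-|\beta|^2/2}$, and let $S^g$ be the time-one map of
$$
\dot y_i=\dot q_i\,M_i(q,y),\qquad M(q,y)=\frac{\int\xi\,K(q\xi,y)\,d\mu(\xi)}{\int K(q\xi,y)\,d\mu(\xi)}. \tag{4.3}
$$
Here $q\xi$ is the coordinatewise product. The function $M$ is bounded and real analytic on $\mathbb R^{2d}$. For positive $q$, the substitution $s_i=(q_i^{-2}-1)/2$, $y=qx$ gives $\partial_i\log p_s=q_i^2(M_i-x_i)$. So (4.3) is (3.4) in new variables.

Call $g$ *small* if $\max_i\|g_i\|_{C^3}\le c_0$, where $c_0\le1$ is a sufficiently small absolute constant. For small $g$, set $h_i=\dot s_i^{-1/2}$ and $a_i=-\dot h_i/h_i$. This schedule depends continuously on $g$, equals $\mathbf 1$ when $g=0$, and lies in $\mathcal A$. Since $h=q$ near $t=0$ and $t=1$, its flow map is $\Phi_1=S^g$.

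**Lemma 4.3.** *Let $\omega\mapsto g^\omega$ be an affine family of small functions, indexed by $[-1,1]^N$, and put*
$$
\Delta=\inf_{|\omega|_\infty=1}\|S^{g^\omega}-S^{g^{-\omega}}\|_{L^2(\rho_0)} .
$$
*Then $\mathcal E_n(\rho_0)\ge\min\{1,c\Delta^2/\sqrt d\}$ for $n<N$.*

*Proof.* Take a well-posed scheme with worst-case error $W\le1$. Its final parameter is a continuous map from the boundary of the cube to $\mathbb R^n$. By the Borsuk–Ulam theorem, it takes the same value at some pair $\pm\omega$. Theorem 4.2 and the triangle inequality give $\Delta\le2(C\sqrt d\,W)^{1/2}$. ∎

**Theorem 4.4.** *Let $d\ge2$ and $\rho_0=\mu*\mathcal N(0,I)$, with $\mu$ compactly supported. If $\mu$ is a product measure, then $\mathcal E_{2d}(\rho_0)=0$. Otherwise $\mathcal E_n(\rho_0)>0$ for every $n$.*

*Proof.* The first statement follows from Proposition 3.4. If $\mu$ is not a product, then $\rho_0$ is not split. Apply Lemma 3.2 to the flows $\rho(t)=p_{te_i}$, $|t|<1/4$. It gives $i\ne j$ and a time at which the functions $D^ku_j$, $k\ge0$, are linearly independent.

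*Step 1: independent variations along a large path.* Choose $g^0$, not necessarily small, whose path $q^0$ corresponds to $s=(t-\frac12)e_i$ on $I=(\frac14,\frac34)$. Let $y^0(t,z)$ solve (4.3) along $q^0$ with initial value $z$, and put
$$
f(t,z)=\frac d{dt}M_j\big(q^0(t),y^0(t,z)\big).
$$
On $I$ we have $M_j=u_j+x_j$, with $x_j$ constant along trajectories. So $\partial_t^kf(t,\cdot)$ is $D^{k+1}u_j(t-\frac12,\cdot)$ composed with a diffeomorphism that does not depend on $k$.

Finite-dimensional function spaces are closed under pointwise limits. It follows that the functions $\int\sigma f\,dt$, with $\sigma\in C_c^\infty(I)$, span an infinite-dimensional space. Choose $\sigma_1,\dots,\sigma_{n+1}$ for which they are independent, and set
$$
g(p)=p_0g^0+\sum_{l=1}^{n+1}p_l\sigma_le_j,\qquad p\in\mathbb R^{n+2}.
$$
At $p=(1,0,\dots,0)$ we have $\dot q_j=0$ on $I$, and therefore
$$
\partial_{p_l}y_j(\tfrac34)=\int\dot\sigma_lM_j\,dt=-\int\sigma_lf\,dt,\qquad l\ge1 .
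$$
The flow from time $\frac34$ to time $1$ is a diffeomorphism that does not depend on $p_1,\dots,p_{n+1}$. Hence the derivatives $\partial_{p_l}S^{g(p)}$, $l\ge1$, are linearly independent at this $p$.

*Step 2: return to small paths.* Choose $n+1$ scalar point evaluations of $S^{g(p)}$ whose Jacobian determinant in $(p_1,\dots,p_{n+1})$ is nonzero at that point. By analytic dependence of ODEs on parameters, this determinant is real analytic on $\mathbb R^{n+2}$. So it is nonzero at points $p^*$ arbitrarily close to $0$.

Keep $p_0=p_0^*$ and let the other coordinates vary in a sufficiently small cube centered at $p^*$. On this cube every $g(p)$ is small, and $p\mapsto S^{g(p)}$ is injective by the inverse function theorem. It is continuous into $L^2(\rho_0)$ by bounded convergence. Compactness gives $\Delta>0$ in Lemma 4.3. ∎

## 5. Examples

### 5.1. Planar flows

The Fokker–Planck experiment in [11] uses $\lambda=\mathcal N(0,I)$ and layers $x\mapsto x+v\tanh(w\cdot x+b)$. This family is not scale-closed. It nevertheless has $\delta_0=\infty$ at every depth and for every $V\in C^1$, even when restricted to the invertible layers $v\cdot w>-1$.

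Take one layer with $v=\epsilon e_1$, $w=e_1/\epsilon$ and $b=0$, and set all other parameters to zero. The other layers then contribute no tangent vectors. With $r=z_1/\epsilon$, the first components of the tangent vectors lie in the span of
$$
\tanh r,\qquad \operatorname{sech}^2r,\qquad r\operatorname{sech}^2r,\qquad z_j\operatorname{sech}^2r\quad(j\ge2).
$$
The box $|r|\le1$, $|z_j|\le1$ has mass of order $\epsilon$. On it, the first component of the field to be projected is
$$
\epsilon^{-1}\frac d{dr}\frac1{1+\operatorname{sech}^2r}+O(1).
$$
The leading term has poles where $\cosh^2r=-1$, so it lies outside that span. Hence $\delta(\theta)\ge c/\epsilon$ as $\epsilon\to0$, with $c>0$ depending on $d$.

### 5.2. A mixture of two Gaussians

Let $m=d^{-1/2}\mathbf 1$ and $\rho^\eta=(1-\eta)\,\mathcal N(0,I)+\eta\,\mathcal N(m,I)$.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $d\ge2$, $k\ge1$, $N=\binom{d+k}k$ and $L=k\log N$. Then for every $n<N$,*
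$$
\mathcal E_n(\rho^{1/2})\ge e^{-CL^2},\qquad \sup_{0<\eta\le1/2}\mathcal E_n(\rho^\eta)\ge e^{-CL}.
$$

*Proof.* All constants below are absolute. Note that $d,k<N$. We may assume that $N$ exceeds any fixed $N_0$: otherwise $d,k<N_0$, and replacing $k$ by $N_0$ only changes $C$.

*Step 1: expansion of the flow map.* Let $g$ be small with $\sum_ig_i=0$, and put $\beta=q/\sqrt d$. Then $|\beta|,|\dot\beta|\le2$ and $m\cdot\beta=e^{-t}$. Start (4.3) at $\zeta-Rm$, where $R\ge0$ and $\zeta\sim\gamma=\mathcal N(0,I)$. The displacement $r(t)$ solves
$$
\dot r=\frac Z{1+Z}\,\dot\beta,\qquad Z=\varepsilon(t)K(\beta,\zeta+r),\qquad \varepsilon(t)=\frac\eta{1-\eta}\exp(-Re^{-t}).
$$

Put $\varepsilon_*=\varepsilon(1)=\max_t\varepsilon(t)$. Since $|r|\le2$, we have $Z\le C\varepsilon_*e^{\beta\cdot\zeta}$. So $Z$ and $r$ are $O(\varepsilon_*)$ in $L^4(\gamma)$. Moreover,
$$
\Big|\frac Z{1+Z}-\varepsilon(t)K(\beta,\zeta)\Big|\le Z^2+C\varepsilon_*e^{\beta\cdot\zeta}|r| .
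$$
Consequently,
$$
m\cdot r(1)=-\int_0^1e^{-t}\varepsilon(t)K(\beta(t),\zeta)\,dt+O(\varepsilon_*^2)\quad\text{in }L^2(\gamma). \tag{5.1}
$$

*Step 2: a path through interpolation nodes.* List the multi-indices in $\mathbb N_0^d$ of length at most $k$ as $\alpha^1,\dots,\alpha^N$. Fix $\chi\in C_c^\infty((-\frac12,\frac12);[0,1])$ with $\chi(0)=1$. Put $t_l=1-lN^{-4}$, $\kappa=N^{-14}$ and
$$
g^0(t)=\kappa\sum_{l=1}^N\chi\big(N^4(t-t_l)\big)\sum_{i\ge2}\alpha_i^l\,(e_i-e_1).
$$
The bumps have disjoint supports in $(1-2N^{-3},1)$, and each coordinate of $g^0$ has $C^3$ norm $O(1/N)$. Let $q^0=e^{-t}\mathbf 1+g^0$ and $b^l=q^0(t_l)$.

Write $\bar q=\frac1d\sum_iq_i$, and define affine functions
$$
\ell_i(q)=\frac{q_i-\bar q}\kappa\quad(i\ge2),\qquad \ell_1=k-\sum_{i\ge2}\ell_i .
$$
Then $\bar b^l=e^{-t_l}$ and $\ell_i(b^l)=\alpha^l_i$ for $i\ge2$. The entries of $\ell(b^l)$ are nonnegative integers with sum $k$. Set
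$$
Q_l(q)=\prod_{i=1}^d\binom{\ell_i(q)}{\ell_i(b^l)}\ \prod_{\substack{l'\ne l\\ \ell(b^{l'})=\ell(b^l)}}\frac{\bar q-\bar b^{l'}}{\bar b^l-\bar b^{l'}} .
$$
If $\ell(b^{l'})\ne\ell(b^l)$, some entry of the former is smaller, and the first product vanishes at $b^{l'}$. The second product has at most $k$ factors. Thus $Q_l(b^{l'})=\delta_{ll'}$, and $Q_l$ is a product of at most $2k$ affine functions, each with coefficient $\ell^1$ norm at most $N^C$.

Let $v=e_2-e_1$ and
$$
P_l(q)=\int_0^{q_2}Q_l(q-xv)\,dx=\sum_\alpha P_{l,\alpha}\,q^\alpha,
$$
so that $\partial_vP_l=Q_l$. With the probabilists' Hermite polynomials, put $H_l=\sum_\alpha P_{l,\alpha}d^{|\alpha|/2}\mathrm{He}_\alpha$. Since $\int\mathrm{He}_\alpha K(\beta,\cdot)\,d\gamma=\beta^\alpha$,
$$
\int H_l\,K(q/\sqrt d,\cdot)\,d\gamma=P_l(q). \tag{5.2}
$$
We have $\|\mathrm{He}_\alpha\|^2_{L^2(\gamma)}=\alpha!$ and $|\alpha|\le2k+1$. So some $B=N^{Ck}\ge N^4$ bounds both $\|H_l\|_{L^2(\gamma)}$ and the Lipschitz constant of $Q_l$ on $[-2,2]^d$ for the maximum norm.

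*Step 3: antipodal perturbations.* Put $\tau=1/(100NB)$. For $\omega\in[-1,1]^N$, define
$$
\sigma^\omega(t)=\tau^4\sum_l\omega_l\,\chi\Big(\frac{t-t_l}\tau\Big),\qquad g^\omega=g^0+\sigma^\omega v .
$$
These functions are small when $N$ is large, and their coordinates sum to zero.

We arrange that $\varepsilon_*=c_1\tau^5/B$, with $c_1$ a small constant fixed below. Then $\varepsilon_*\ge e^{-CL}$. We use two choices of $(\eta,R)$:

- $R=0$ and $\eta/(1-\eta)=\varepsilon_*$;
- $\eta=1/2$ and $R=e\log(1/\varepsilon_*)\le CL$.

In both cases $2RN^{-3}\le1$ for large $N$. Hence $e^{-2}\varepsilon_*\le e^{-t}\varepsilon(t)\le\varepsilon_*$ on the bumps.

Let $|\omega|_\infty=1$, choose $l$ with $|\omega_l|=1$, and put $f=S^{g^\omega}-S^{g^{-\omega}}$. By (5.1) and (5.2),
$$
\int H_l(\zeta)\,m\cdot f(\zeta-Rm)\,d\gamma
=-\int_0^1e^{-t}\varepsilon(t)\int_{-\sigma^\omega(t)}^{\sigma^\omega(t)}Q_l\big(q^0(t)+xv\big)\,dx\,dt+O(B\varepsilon_*^2).
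$$
On the $l'$th bump of $\sigma^\omega$, the argument of $Q_l$ is within $2\tau$ of $b^{l'}$, so $|Q_l-\delta_{ll'}|\le2B\tau$. The double integral therefore has absolute value at least
$$
2\tau^5\varepsilon_*\,(e^{-2}-2NB\tau)\int\chi\ \ge\ c\,\tau^5\varepsilon_*=\frac c{c_1}B\varepsilon_*^2 .
$$
For $c_1$ small enough, the Cauchy–Schwarz inequality gives
$$
\|f\|_{L^2(\gamma_R)}\ge\varepsilon_*^2,\qquad \gamma_R=\mathcal N(-Rm,I).
$$

*Step 4: conclusion.* With the first choice, this says $\|f\|_{L^2(\gamma)}\ge e^{-CL}$. With the second, we use $|f|\le4$ and $\|d\gamma_R/d\gamma\|_{L^2(\gamma)}=e^{R^2/2}$ to obtain
$$
\varepsilon_*^4\le\|f\|_{L^2(\gamma_R)}^2\le4e^{R^2/2}\|f\|_{L^2(\gamma)} .
$$
So $\|f\|_{L^2(\gamma)}\ge e^{-CL^2}$. Finally, $\rho^\eta\ge\gamma/2$, $\sqrt d\le e^L$, and the mixing measure is supported in the unit ball. Lemma 4.3 gives both bounds. ∎

For fixed $d$, taking the least $k$ with $N>n$ yields
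$$
\mathcal E_n(\rho^{1/2})\ge\exp\big(-C_d\,n^{2/d}\log^2n\big),\qquad n\ge2 .
$$
Accuracy $\epsilon$ therefore needs $(\log(1/\epsilon))^{d/2-o(1)}$ parameters for the balanced mixture, and $(\log(1/\epsilon))^{d-o(1)}$ for the worst weight. For fixed $k$ and growing $d$, a scheme with at most $d^k/k!$ parameters has error at least $d^{-Ck^2}$ for the worst weight. In all these cases the exact metric has zero error with $2d$ parameters.

## 6. Discussion

The exact metric needs only a family of maps that represents the densities. The relaxed metric must also follow the particles, whose positions record the history of the potential. For the problems of Section 4, no finite number of parameters holds that history exactly unless the initial coordinates are independent. So although the bounds of [11] and [17] have the same form, the error of PWGF cannot in general be bounded by a multiple of any power of $\delta_0^G$.

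The results have three limitations. First, $\delta_0=\infty$ makes the uniform estimate vacuous but does not imply that a particular run is inaccurate. Second, the lower bounds on the actual error use time-dependent potentials and a fixed architecture, so they do not cover methods that rebuild the approximation space during the computation, such as [9]. Third, we have not proved an upper bound matching Theorem 5.1.

It is also open whether Theorem 3.3 has an analogue for the porous medium equation, where the complex-analytic argument is not available.
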